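# A short proof of the quadratic error bound for random matrix sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Rourke, Vu and Wang showed that randomly sparsifying a low rank matrix changes its norm by a relative error of the order of the square of the classical bound. We give an elementary, self-contained proof. A variant of the argument shows that the rank hypothesis is unnecessary.

## 1. Introduction

A standard way to speed up spectral computations with a large matrix $A$ is to discard most of its entries at random and rescale the rest; see [1, 5, 11]. This replaces $A$ by $A+E$, where $E$ is random, and the triangle inequality bounds the relative change in the norm by $\|E\|/\|A\|$. The main theorem of O'Rourke, Vu and Wang [9] says that this estimate can essentially be squared when $A$ has small rank.

In this note we derive their theorem from Pythagoras' theorem and two moment computations. The proof never looks at the singular vectors of the perturbed matrix. It uses no net, no concentration inequality other than Markov's, and no result from random matrix theory. It also treats all the singular values at once.

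**Remark 1.** The whole proof is in Section 3.2. Sections 4 and 5 and the appendices are not needed for it. They cover singular subspaces and remove the rank hypothesis. We do not revisit the results of [9] on matrix completion.

Section 2 contains the statements and a comparison with earlier proofs.

### 1.1. Notation

Throughout, $A=(a_{ij})$ is a real $N\times n$ matrix of rank $r\ge1$, with $N\ge n$. As in [9], $\|A\|$ is the spectral norm, $\|A\|_2=(\sum a_{ij}^2)^{1/2}$ and $\|A\|_1=\sum|a_{ij}|$. We put $\ell:=\log(2N)$.

The nonzero singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_r$, with left and right singular vectors $u_i,v_i$. Set $\sigma_{r+1}=0$ and $\delta_j=\sigma_j-\sigma_{j+1}$. Let $P_j,Q_j$ be the orthogonal projections onto
$$U_j=\operatorname{Span}\{u_1,\dots,u_j\},\qquad V_j=\operatorname{Span}\{v_1,\dots,v_j\}.$$
A tilde marks the corresponding objects for $B:=A+E$. We write
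$$\theta_j:=\max\{\|(I-P_j)\tilde P_j\|,\ \|(I-Q_j)\tilde Q_j\|\},$$
which is the larger of $\sin\angle(U_j,\tilde U_j)$ and $\sin\angle(V_j,\tilde V_j)$.

We use the max-min formula
$$\sigma_j(X)=\max_{\dim W=j}\ \min_{y\in W,\ \|y\|=1}\|Xy\| \tag{1}$$
and its immediate consequence, Weyl's inequality $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|$.

## 2. New results

The sparsification procedure of [9] is the following. Given $m>0$, put
$$q_{ij}:=\frac m2\left(\frac{a_{ij}^2}{\|A\|_2^2}+\frac{|a_{ij}|}{\|A\|_1}\right),\qquad R:=\|A\|_2\sqrt{\frac{N\ell}{m}},\qquad \epsilon_j:=\frac R{\sigma_j}.$$
We keep the standing assumptions of that paper:
$$q_{ij}\le1\ \text{ for all } i,j,\qquad\qquad R\le\|A\|. \tag{2}$$
(There the first is ensured by an upper bound on $m$.) Let $\chi_{ij}$ be independent Bernoulli variables with means $q_{ij}$. The matrix $\tilde S(A)$ has entries $a_{ij}\chi_{ij}/q_{ij}$, read as $0$ when $a_{ij}=0$. On average, $\sum q_{ij}=m$ of them are nonzero. Unless stated otherwise, $B=\tilde S(A)$ and $E=B-A$.

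**Question 2.** How close is $\tilde\sigma_j$ to $\sigma_j$?

For the version of this procedure that samples with replacement, Kundu and Drineas [5] showed that the error has norm $O(R)$. By Weyl's inequality, such a bound gives a relative error $O(\epsilon_j)$. The theorem we are concerned with replaces $\epsilon_1$ by its square.

**Theorem 3** (O'Rourke, Vu and Wang [9, Theorem 4]). *There is an absolute constant $C$ with the following property. Assume (2) and $r\le r_0:=\frac14\log\frac{N\log N}{\sqrt m}$. If $\varepsilon>0$ and $N,n$ are sufficiently large, then with probability at least $1-\varepsilon$,*
$$\left|\frac{\|\tilde S(A)\|}{\|A\|}-1\right|\le C\epsilon_1^2 .$$

We prove it in an explicit form. Let $K:=N\ell/\sqrt m$.

**Theorem 4.** *Assume (2). With probability at least $1-2/N-2r^2/K^2$,*
$$\left|\frac{\tilde\sigma_j}{\sigma_j}-1\right|\le122\,\epsilon_j^2\qquad\text{for all }1\le j\le r.$$

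To deduce Theorem 3, note that $m=\sum q_{ij}\le N^2$, so $K\ge\ell\to\infty$. If $r\le r_0$, then $r\le\frac14\log K$, and the failure probability tends to zero uniformly in $A$ and $m$. In fact $r=o(K)$ is enough. Theorem 4 also contains the bound $O(\sqrt j\,\epsilon_j^2)$ of [9, Theorem 5], without the factor $\sqrt j$.

Let us compare the proof with its predecessors. The argument in [9] splits the leading singular vectors of $B$ along $U_r,V_r$ and their complements. It controls the pieces through the singular vector equations and a preliminary lower bound on $\tilde\sigma_1$. It then applies a net argument and the norm estimate of Latała, van Handel and Youssef [6]. Bounds of the same type for general $j$, with losses depending on $j$, appear in [10, Theorem 23] and [12, Theorem 8].

A second proof can be assembled from the literature. One passes to a symmetric dilation and applies the eigenvalue bounds of Eldridge, Belkin and Wang [2, Section 3], treating separately the case where their gap condition fails. One then estimates $\|E\|$ by the matrix Bernstein inequality [11].

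From [9] we retain the elementary bounds on the entries of $E$ and the idea of measuring the noise by the two numbers $\|E\|$ and $\|P_rEQ_r\|$. The perturbation analysis is replaced by two applications of Pythagoras' theorem, and the random matrix theorem by a one-paragraph count.

With a little more work, the rank drops out of the statement.

**Theorem 5.** *Assume (2), and let $A$ have any rank. With probability at least $1-3/N$, for all $1\le j\le r$,*
$$\left|\frac{\tilde\sigma_j}{\sigma_j}-1\right|\le250\,\epsilon_j^2
\qquad\text{and, if }\delta_j>0,\qquad
\theta_j\le44\frac R{\sigma_j}+500\frac{R^2}{\sigma_j\delta_j}.$$

Thus the extra term in [9, Theorem 7], which depends on the rank and on the delocalization of the singular vectors, can be deleted. The second inequality is a scale-invariant counterpart of [9, Theorem 6], whose printed bound changes when $A$ is multiplied by a constant. It gives the conclusion drawn there, that $\theta_j=o(1)$ when $R=o(\sqrt{\sigma_j\delta_j})$, with no condition on $r$.

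## 3. Proof of Theorem 4

### 3.1. The intuition

In bases that extend the singular vectors of $A$,
$$B=\begin{pmatrix}\Sigma+E_{11}&E_{12}\\ E_{21}&E_{22}\end{pmatrix},\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r).$$
Delete the bottom rows, and then the right-hand columns. Each deletion removes pure noise, so by Pythagoras it lowers the *square* of a singular value by at most $\|E\|^2$. This is the source of the quadratic gain. What remains is $\Sigma+E_{11}$, and $E_{11}$ is small because it has only $r^2$ entries.

### 3.2. The proof

**Lemma 6.** *Let $E$ be any $N\times n$ matrix, and put $M=\|E\|$ and $t=\|P_rEQ_r\|$. For $1\le j\le r$,*
$$\sigma_j-t\le\tilde\sigma_j\le\sigma_j+t+\frac{M^2}{\sigma_j}.$$

*Proof.* Write $P=P_r$ and $Q=Q_r$. For any $N\times n$ matrix $X$ we have $\|Xy\|^2=\|PXy\|^2+\|(X-PX)y\|^2$. Hence, by (1),
$$0\le\sigma_j(X)^2-\sigma_j(PX)^2\le\|X-PX\|^2 .$$
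By transposition, the same holds with $XQ$ in place of $PX$. Apply this to the two steps $B\to PB\to PBQ$. Since $A=PA=AQ$, the discarded matrices are $(I-P)E$ and $PE(I-Q)$, and both have norm at most $M$. Therefore
$$0\le\tilde\sigma_j^2-\sigma_j(PBQ)^2\le2M^2. \tag{3}$$
As $PBQ=A+PEQ$, Weyl's inequality gives $|\sigma_j(PBQ)-\sigma_j|\le t$. So $\tilde\sigma_j\ge\sigma_j-t$, and
$$\tilde\sigma_j^2\le(\sigma_j+t)^2+2M^2\le\left(\sigma_j+t+M^2/\sigma_j\right)^2.\qquad\square$$

It remains to bound $t$ and $M$ for $E=\tilde S(A)-A$. The entries $E_{ij}=(a_{ij}/q_{ij})(\chi_{ij}-q_{ij})$ are independent and centered. The two summands in the definition of $q_{ij}$ give, respectively,
$$\mathbb E E_{ij}^2\le\frac{a_{ij}^2}{q_{ij}}\le\frac{2\|A\|_2^2}m=:\rho,\qquad 
|E_{ij}|\le\frac{|a_{ij}|}{q_{ij}}\le\frac{2\|A\|_1}m\le\frac{2N\|A\|_2}m=:L. \tag{4}$$
Since $R\le\|A\|\le\|A\|_2$, these parameters satisfy
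$$\ell N\rho=2R^2,\qquad \ell L=\frac{2R^2}{\|A\|_2}\le2R. \tag{5}$$

**Lemma 7.** $\ \mathbb P\left(t>R^2/\|A\|_2\right)\le2r^2/K^2$.

*Proof.* For fixed unit vectors $x,y$ we have $\mathbb E(x^TEy)^2=\sum x_i^2y_j^2\,\mathbb EE_{ij}^2\le\rho$. Since
$$t^2\le\|P_rEQ_r\|_2^2=\sum_{a,b\le r}(u_a^TEv_b)^2,$$
it follows that $\mathbb Et^2\le r^2\rho$. By Markov's inequality, the probability is at most $r^2\rho\|A\|_2^2/R^4=2r^2/K^2$. $\square$

For $M$ we use Wigner's trace method; compare Füredi and Komlós [3]. Because $R$ already contains a factor $\sqrt\ell$, a very rough count of walks suffices.

**Lemma 8.** $\ \mathbb P(M>11R)\le2/N$.

*Proof.* We may assume $N\ge2$, so that $p:=\lfloor\ell\rfloor\ge1$. We have
$$M^{2p}\le\operatorname{tr}(E^TE)^p=\sum E_{i_1j_1}E_{i_1j_2}E_{i_2j_2}\cdots E_{i_pj_p}E_{i_pj_1}.$$
The sum runs over closed walks $j_1,i_1,j_2,\dots,i_p,j_1$ in the complete bipartite graph on the columns and rows. A term has mean zero unless each of its edges is used at least twice. In that case the walk has $s\le p$ distinct edges, and by (4) the mean is at most $\rho^sL^{2p-2s}$.

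Such a walk is determined by:

- its starting point (at most $N$ choices);
- the set of $s$ steps that use an edge for the first time (at most $\binom{2p}s$ choices);
- the endpoint of each of these steps (at most $N$ choices each);
- the earlier edge repeated at each of the other $2p-s$ steps (at most $s\le\ell$ choices each).

Hence, by (5),
$$\mathbb EM^{2p}\le N\sum_{s=1}^p\binom{2p}s(\ell N\rho)^s(\ell L)^{2p-2s}\le N\,2^{2p}(2R)^{2p}=N(4R)^{2p}.$$
Since $11>4e$, Markov's inequality bounds the probability by $Ne^{-2p}\le Ne^{2-2\ell}=e^2/(4N)<2/N$. $\square$

*Proof of Theorem 4.* Outside the events in Lemmas 7 and 8, we have $t\le R^2/\|A\|_2\le R^2/\sigma_j$ and $M\le 11R$. Lemma 6 then gives $|\tilde\sigma_j-\sigma_j|\le122R^2/\sigma_j$ for every $j\le r$. Divide by $\sigma_j$. $\square$

This also completes the proof of Theorem 3.

## 4. General perturbation inequalities

Lemma 6 has an extension that cuts the spectrum at any index $k$ and also controls the singular subspaces. In this section $E$ is an arbitrary $N\times n$ matrix, $M=\|E\|$ and $t_k:=\|P_kEQ_k\|$.

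**Theorem 9.** *Let $1\le j\le k\le r$, and suppose $g:=\sigma_j-\sigma_{k+1}>0$. Then*
$$\sigma_j-t_k\le\tilde\sigma_j\le\sigma_j+t_k+\frac{M^2}g. \tag{6}$$
*If $\delta_j>0$, then for any choice of singular vectors of $B$,*
$$\theta_j\le2\left(\frac{t_k}{\delta_j}+\frac Mg+\frac{M^2}{g\,\delta_j}\right). \tag{7}$$

The proof is in Appendix A.

The setting of [9, Theorem 13] is the case $k=r$, where $g=\sigma_j$. For random $E$, one substitutes upper bounds for $t_r$ and $M$ that each hold with probability $1-\varepsilon/2$, and the conclusions hold with probability $1-\varepsilon$. That theorem has $\tilde\sigma_j$ in the denominators of its singular value bound. This form is also available, since dividing (3) by $\tilde\sigma_j+\sigma_j(PBQ)$ gives $\tilde\sigma_j\le\sigma_j+t_r+2M^2/\tilde\sigma_j$ whenever $\tilde\sigma_j>0$.

No cubic term and no factor depending on $j$ occurs. Such factors appear in [10, Theorems 18 and 23] and [12, Theorems 8 and 9], and the authors of [10] expected them to be removable.

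It is well known in numerical analysis that off-diagonal blocks have a second order effect on the spectrum, and comparing squared singular values is a familiar device there. See Mathias and Stewart [8] and Li and Li [7] for results of this kind. The closest relative of Lemma 6 and (6) is the bound of [2] for symmetric matrices, which has the same order under a gap condition. The idea of cutting the spectrum at $k$ comes from that paper. For these two inequalities we therefore claim only short proofs. The proof of (7) follows the scheme of Wedin [13] and of [10], working with all $j$ singular vectors together.

## 5. Matrices of arbitrary rank

We return to $E=\tilde S(A)-A$. Whatever the rank, at most $4\|A\|_2^2/\sigma_j^2$ singular values exceed $\sigma_j/2$, and Theorem 9 lets us disregard the others. We need a substitute for Lemma 7 that grows like $\sqrt k$. It is proved in Appendix B.

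**Lemma 10.** *Let $N\ge4$. With probability at least $1-1/N$, we have $t_k\le2\sqrt k\,\ell L$ for all $1\le k\le r$.*

*Proof of Theorem 5.* We may assume $N\ge4$. With probability at least $1-3/N$, we have both $M\le11R$ and the conclusion of Lemma 10. Given $j$, let $k$ be the number of singular values of $A$ exceeding $\sigma_j/2$. Then $j\le k\le r$, $g\ge\sigma_j/2$ and $\sqrt k\le2\|A\|_2/\sigma_j$. Using (5), we get
$$t_k\le\frac{8R^2}{\sigma_j},\qquad \frac Mg\le\frac{22R}{\sigma_j},\qquad\frac{M^2}g\le\frac{242R^2}{\sigma_j}.$$
Substitute these into (6) and (7). $\square$

## Appendix A. Proof of Theorem 9

Write $P=P_k$, $Q=Q_k$ and $t=t_k$. Note that $t\le M$.

*Singular values.* By (1) and Weyl's inequality,
$$\tilde\sigma_j\ge\sigma_j(PBQ)\ge\sigma_j(PAQ)-t=\sigma_j-t.$$
For the upper bound, take unit vectors $x,y$ with $y\perp v_1,\dots,v_{j-1}$. Put $b=\|(I-P)x\|$ and $d=\|(I-Q)y\|$. The singular value decomposition of $A$ and the inequality $\alpha\beta\le(\alpha^2+\beta^2)/2$ give
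$$x^TAy\le\sigma_j\sqrt{1-b^2}\sqrt{1-d^2}+\sigma_{k+1}bd\le\sigma_j-\frac g2(b^2+d^2).$$
From $E=PEQ+(I-P)E+PE(I-Q)$ we get $x^TEy\le t+Mb+Md$. Now $Mb-gb^2/2\le M^2/(2g)$, and likewise for $d$. Adding the two estimates and maximizing over $x$, we obtain
$$\|By\|\le\sigma_j+t+M^2/g.$$
Every $j$-dimensional subspace of $\mathbb R^n$ contains such a vector $y$, so (1) gives (6).

*Singular subspaces.* Let $X=(\tilde u_1,\dots,\tilde u_j)$, $Y=(\tilde v_1,\dots,\tilde v_j)$ and $D=\operatorname{diag}(\tilde\sigma_1,\dots,\tilde\sigma_j)$. Then $BY=XD$ and $B^TX=YD$. For any orthogonal projection $\Pi$, the lower bound in (6) gives
$$\sigma_j\|\Pi X\|\le\tilde\sigma_j\|\Pi X\|+t\le\|\Pi XD\|+t\le\|\Pi AY\|+\|\Pi EY\|+t. \tag{8}$$
The same holds with $X,Y$ exchanged and $A,E$ transposed. Define
$$w=\max\{\|(I-P)X\|,\|(I-Q)Y\|\},\qquad z=\max\{\|(P-P_j)X\|,\|(Q-Q_j)Y\|\}.$$

First take $\Pi=I-P$. The matrix $\Pi A=\Pi A(I-Q)$ has norm $\sigma_{k+1}$. So (8) and its transposed version yield
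$$\sigma_jw\le\sigma_{k+1}w+M+t,$$
and hence $w\le2M/g$.

Next take $\Pi=P-P_j$. The matrix $\Pi A=\Pi A(Q-Q_j)$ has norm at most $\sigma_{j+1}$, and
$$\|\Pi EY\|\le\|PEQY\|+\|PE(I-Q)Y\|\le t+Mw.$$
So (8) and its transposed version yield
$$\sigma_jz\le\sigma_{j+1}z+2t+Mw,$$
and hence $z\le(2t+Mw)/\delta_j$. Since $\theta_j\le w+z$, this proves (7). $\square$

## Appendix B. Proof of Lemma 10

We use the standard net argument with Hoeffding's inequality [4, Theorem 2]. The latter states that if $\xi_i$ are independent, centered, and take values in intervals of lengths $c_i$, then
$$\mathbb P\Big(\sum\xi_i\ge u\Big)\le\exp\Big(-2u^2\Big/\sum c_i^2\Big)\qquad(u>0).$$
By (4), the two possible values of $E_{ij}$ differ by at most $L$. Therefore, for fixed unit vectors $x,y$,
$$\mathbb P\big(x^TEy\ge\sqrt k\,\ell L\big)\le e^{-2k\ell^2}.$$

Choose maximal $\frac14$-separated subsets of the unit spheres of $U_k$ and $V_k$. They are $\frac14$-nets, and by comparing volumes each has at most $9^k$ points. Let $x\in U_k$ and $y\in V_k$ be unit vectors with $x^TEy=t_k$, and let $x_0,y_0$ be the nearest net points. Then
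$$t_k=x_0^TEy_0+(x-x_0)^TEy+x_0^TE(y-y_0)\le x_0^TEy_0+t_k/2,$$
so $t_k\le2x_0^TEy_0$. Since $N\ge4$, we have $\ell\ge2$, and a union bound gives
$$\mathbb P\big(t_k>2\sqrt k\,\ell L\big)\le\big(81e^{-2\ell^2}\big)^k\le\big(81(2N)^{-4}\big)^k\le N^{-2}.$$
Summing over $k\le r\le N$ finishes the proof. $\square$

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 54(2), 2007.

[2] J. Eldridge, M. Belkin, and Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. arXiv:1706.06516, 2017.

[3] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241, 1981.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[5] A. Kundu and P. Drineas. A note on randomized element-wise matrix sparsification. arXiv:1404.0320, 2014.

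[6] R. Latała, R. van Handel, and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 214:1031–1080, 2018.

[7] C.-K. Li and R.-C. Li. A note on eigenvalues of perturbed Hermitian matrices. *Linear Algebra Appl.*, 395:183–190, 2005.

[8] R. Mathias and G. W. Stewart. A block QR algorithm and the singular value decomposition. *Linear Algebra Appl.*, 182:91–100, 1993.

[9] S. O'Rourke, V. Vu, and K. Wang. Random perturbation and matrix sparsification and completion. arXiv:1803.00679, 2018. (Theorem numbers refer to the version with this title.)

[10] S. O'Rourke, V. Vu, and K. Wang. Random perturbation of low rank matrices: Improving classical bounds. *Linear Algebra Appl.*, 540:26–59, 2018.

[11] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2):1–230, 2015.

[12] K. Wang. Analysis of singular subspaces under random perturbations. arXiv:2403.09170, 2024.

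[13] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12(1):99–111, 1972.
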